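# Greedy Algorithms for Non-Negative Matrix and Tensor Factorization with Subexponential Time Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative Matching Pursuit (MP) builds a non-negative factorization one rank-one term at a time, but its guarantees presuppose an oracle for an NP-hard problem. Known factorization algorithms with guarantees on all inputs need time at least exponential in the number $k$ of components. We remove this exponential dependence, with no assumption on the data. Our greedy algorithms use $O_\varepsilon(k)$ components and match the best $k$-component factorization up to an additive error $\varepsilon$, measured relative to the size of the input. For least-squares matrix factorization, the running time is the input size times $\exp(\tilde O(\sqrt k/\varepsilon^2))$. For the $\ell_1$ loss and other convex Lipschitz losses, the factor is quasi-polynomial, $\exp(O(\varepsilon^{-2}\log^2(k/\varepsilon)))$. Both results extend to tensors of every fixed order. Under the Exponential Time Hypothesis, the $\ell_1$ guarantee cannot be achieved in polynomial time, and its $\log^2k$ exponent is essentially optimal for tensors.

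## 1 Introduction

Greedy methods minimize a convex function by repeatedly adding one atom, supplied by a linear minimization oracle (LMO). Locatello, Tschannen, Rätsch and Jaggi [1] extended MP to the conic hull of an arbitrary atom set and proved convergence rates. Their principal applications are non-negative matrix factorization (NMF) and its tensor analogue. There the LMO is NP-hard [2], and their experiments replace it by a power method to which the rates do not apply. They name guarantees for these applications as a direction for further work.

The obstacle is not specific to MP. NMF is NP-hard [3]. To our knowledge, every algorithm that competes with the best $k$-component factorization on all inputs takes time at least exponential in $k$ [4, 5]. Faster algorithms assume structure such as separability. We ask what can be guaranteed *without an oracle and without assumptions*, if the output may have a constant factor more components. Our contributions are:

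- We give an oracle that makes non-negative MP a **subexponential-time algorithm for least-squares NMF**. It returns $O(k/\varepsilon)$ components, and the exponent of its running time is $\tilde O(\sqrt k/\varepsilon^2)$. For tensors of order $d$ the exponent is $\tilde O(k^{1-1/d}/\varepsilon^2)$.
- We give a **quasi-polynomial-time algorithm for all entrywise convex Lipschitz losses**, for matrices and tensors. It returns $O(k/\varepsilon^2)$ components. It covers the $\ell_1$ loss and yields guarantees for the Kullback–Leibler (KL) divergence.
- We prove that **quasi-polynomial time is necessary** for the $\ell_1$ loss under the Exponential Time Hypothesis (ETH), even on inputs that have an almost exact factorization.

We review non-negative MP in Section 2, present the algorithms in Section 3, and state their guarantees in Section 4. Section 5 discusses related work and Section 6 treats particular losses. All proofs are in the appendix.

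**Notation.** We consider $n_1\times\dots\times n_d$ tensors with $N$ entries. The order $d\ge2$ is fixed, and hidden constants may depend on it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. A mode-$j$ *slice* fixes the $j$-th index, and a mode-$j$ *fiber* fixes all other indices. The set $\mathcal R_k$ consists of the sums of at most $k$ tensors $u_1\otimes\dots\otimes u_d$ with all $u_j\ge0$. Throughout, $0<\varepsilon\le1/2$. Running times count real arithmetic operations, random draws, and evaluations of scalar losses.

## 2 Review of Non-Negative Matching Pursuit

Let $\mathcal A$ consist of $0$ and the non-negative rank-one tensors of unit norm. Algorithm 1 minimizes $\|M-X\|^2$ over $\operatorname{cone}(\mathcal A)$, and its $t$-th iterate lies in $\mathcal R_t$.

> **Algorithm 1: Corrective Non-Negative MP**
>
> Set $X_0=0$. For $t=0,\dots,T-1$:
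> 1. Let $R_t=M-X_t$, and obtain an atom $Z_t\in\mathcal A$ from an oracle called on $R_t$.
> 2. Let $X_{t+1}$ be the projection of $M$ onto $\operatorname{cone}\{X_t,Z_t\}$.

We use only the following two properties, which the fully corrective variant of [1] shares:

$$\langle R_t,X_t\rangle=0,\qquad \|R_{t+1}\|^2\le\|R_t\|^2-\langle R_t,Z_t\rangle_+^2. \tag{1}$$

**Approximate linear oracles.** The analysis in [1] requires, on every query $R$, an atom whose value $\langle R,Z\rangle$ is at least a fixed fraction of the maximum.

**Discussion and limitations.** Let $\|M\|=1$. To compete with $\mathcal R_k$, the oracle must find atoms of value about $\varepsilon/\sqrt k$. Even a matrix residual can have about $k/\varepsilon^2$ singular values of this size, so searching its leading singular space takes time exponential in $k$.

However, MP needs the oracle to succeed only while the residual correlates with an entire non-negative factorization. Our oracle exploits this promise.

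## 3 Greedy Algorithms on the Cone of Non-Negative Tensors

Algorithm 2 describes one trial of the oracle for least squares. The oracle performs many independent trials and keeps the atom of largest value.

> **Algorithm 2: Fiber Sampling**
>
> The input is a tensor $R\neq0$. Let $s=\lceil 2^{11}d^2k^{1-1/d}/\varepsilon^2\rceil$.
> 1. Choose a mode $j_0$ uniformly at random.
> 2. For each $j\ne j_0$, draw $s$ mode-$j$ fibers of $R$ independently, with probabilities proportional to their squared norms. Scale each to unit length. Let $\hat u_j$ be the normalized positive part of their sum.
> 3. Let $\hat u_{j_0}$ be the normalized positive part of the contraction of $R$ with the other $\hat u_j$.
> 4. Return $\hat u_1\otimes\dots\otimes\hat u_d$, or $0$ if a positive part vanishes.

**Lemma 1.** *Let $\|R\|\le1$ and $X^\star\in\mathcal R_k$ with $\|X^\star\|\le1$. Suppose that $g:=\langle R,X^\star\rangle\ge\varepsilon/2$. Then, with probability at least $\exp(-O(s\log(k/\varepsilon)))$, Algorithm 2 returns an atom $Z$ with $\langle R,Z\rangle\ge g/(4\sqrt k)$.*

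**Discussion.** For a matrix, let $\alpha$ and $\beta$ be the vectors of row and column norms of $R$. The number of columns needed to estimate $Rv$ is proportional to $\langle v,\beta\rangle^2$. The number of rows needed to estimate $R^\top u$ is proportional to $\langle u,\alpha\rangle^2$.

For a single atom $uv^\top$, both costs can be large. But the terms of $X^\star$ cannot cancel in the inequality $\alpha^\top X^\star\beta\le1$. This bounds the *product* of the two costs for some useful term. The smaller cost is at most the square root of that bound, which is the source of the exponent $\sqrt k$.

### 3.1 A Variant for Lipschitz Losses

A *Lipschitz loss* is a function $f(X)=\sum_\iota f_\iota(X_\iota)$, summed over all entries, where each $f_\iota:[0,\infty)\to[0,\infty)$ is convex and 1-Lipschitz. Given $\rho\ge f(0)>0$, we compete with factorizations satisfying $\|X^\star\|_1\le\rho$. Replacing $f(X)$ by $f(\rho X)/\rho$, we assume $\rho=1$.

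Let $\mu_j$ be the $j$-th marginal of the probability tensor with entries $f_\iota(0)/f(0)$. With $K=k/\varepsilon^2$, the atom set is

$$\mathcal B=\{u_1\otimes\dots\otimes u_d:\ u_j\in\mathcal U_j\},\qquad \mathcal U_j=\{u:\ 0\le u\le K\mu_j,\ \|u\|_1\le1\}.$$

We smooth the loss over nearby scales. With $J=\lceil1/\varepsilon\rceil$ and $\theta=1+J^{-2}$, put

$$\tilde f_\iota(q)=\frac1J\sum_{l=0}^{J-1}\theta^{-l}f_\iota(\theta^lq),\qquad \tilde f(X)=\sum_\iota\tilde f_\iota(X_\iota).$$

> **Algorithm 3: Greedy Pursuit for Lipschitz Losses**
>
> Set $X_0=0$ and $T=kJ^2$. For $t=0,\dots,T-1$:
> 1. Let $\gamma=2/(t+4)$ and $Y=(1-\gamma)X_t$.
> 2. Find $Z_t\in\mathcal B$ that minimizes $c(Z)=[\tilde f(Y+2\gamma Z)-\tilde f(Y)]/(2\gamma)$ up to an additive error $\varepsilon$.
> 3. Let $X_{t+1}=Y+2\gamma Z_t$.

The objective in step 2 has the form $c(Z)=\sum_\iota c_\iota(Z_\iota)$, where each $c_\iota$ is convex and 1-Lipschitz, and $c_\iota(0)=0$. We minimize it by keeping the best of many trials of Algorithm 4.

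Put $\eta=\varepsilon/(6d)$ and $G=\lfloor K/\eta\rfloor$. Call $u\in\mathcal U_j$ a *grid vector* if every $u(x)$ is an integer multiple of $\eta\mu_j(x)$.

> **Algorithm 4: Hint Sampling**
>
> Let $s=\lceil2\eta^{-2}\ln(8dKG/\eta)\rceil$. For each mode $j$:
> 1. Draw $s$ independent *hints*. A hint is void with probability $1/2$. Otherwise it is a pair $(y,v)$, where $y=(y_l)_{l\ne j}$ has independent coordinates $y_l\sim\mu_l$, and $v=\prod_{l\ne j}m_l\,\eta\,\mu_l(y_l)$ with independent $m_l$ uniform on $\{1,\dots,G\}$.
> 2. Define $\hat C(u)=\sum_x\hat C_x(u(x))$, where $\hat C_x(a)=\frac1s\sum_{(y,v)}c_{(x,y)}(av)/v$ is summed over the non-void hints.
> 3. Let $\hat u_j$ minimize $\hat C$ over grid vectors, up to an additive error $\eta$.
>
> Return $\hat u_1\otimes\dots\otimes\hat u_d$.

**Lemma 2.** *With probability at least $\frac12\big(2(KG)^{d-1}\big)^{-ds}$, Algorithm 4 returns $Z\in\mathcal B$ with $c(Z)\le\min_{\mathcal B}c+\varepsilon$.*

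### 3.2 Computational Complexity

A trial of Algorithm 2 takes $O(sN)$ operations.

Step 3 of Algorithm 4 is a fractional knapsack problem. Interpolate each convex, 1-Lipschitz function $\hat C_x$ linearly between grid points. Take the segments of negative slope in increasing order of slope, until the budget $\|u\|_1\le1$ is spent. Rounding down to the grid then costs at most $\eta$. A trial, including the evaluation of $c$, takes $\operatorname{poly}(k/\varepsilon)\,N\log N$ operations.

| Loss | Algorithms | Components | Logarithm of the number of trials |
|---|---|---|---|
| Least squares, matrices | 1 and 2 | $O(k/\varepsilon)$ | $O(\sqrt k\,\varepsilon^{-2}\log(k/\varepsilon))$ |
| Least squares, order $d$ | 1 and 2 | $O(k/\varepsilon)$ | $O(k^{1-1/d}\varepsilon^{-2}\log(k/\varepsilon))$ |
| Lipschitz, order $d$ | 3 and 4 | $O(k/\varepsilon^2)$ | $O(\varepsilon^{-2}\log^2(k/\varepsilon))$ |

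## 4 Convergence Guarantees

### 4.1 Least Squares

**Theorem 3.** *Let $M$ be any real tensor of order $d$, and let $T=\lceil64k/\varepsilon\rceil$. With probability at least $0.9$, Algorithm 1 with the fiber sampling oracle returns $X\in\mathcal R_T$ such that*

$$\|M-X\|^2\le\min_{X^\star\in\mathcal R_k}\|M-X^\star\|^2+\varepsilon\|M\|^2.$$

*Its running time is $N\exp\big(O(k^{1-1/d}\varepsilon^{-2}\log(k/\varepsilon))\big)$.*

**Relation to MP rates.** The rate $O(k/t)$ is the one that the standard argument gives with an exact LMO. Here it holds with no oracle assumption. It also does not involve the atomic norms of the iterates, which enter the rates of [1].

### 4.2 Lipschitz Losses

**Theorem 4.** *Let $f$ be a Lipschitz loss and $\rho\ge f(0)>0$. Run Algorithm 3 with the hint sampling oracle, with $\varepsilon$ divided by a suitable constant. With probability at least $0.9$, it returns $X\in\mathcal R_{O(k/\varepsilon^2)}$ such that*

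$$f(X)\le\min\{f(X^\star):\ X^\star\in\mathcal R_k,\ \|X^\star\|_1\le\rho\}+\varepsilon\rho.$$

*Its running time is $N\log N\cdot\exp\big(O(\varepsilon^{-2}\log^2(k/\varepsilon))\big)$.*

**Discussion.** For fixed $\varepsilon$, the running time is polynomial in $N$ for all $k\le2^{\sqrt{\log N}}$. An algorithm that is exponential in $k$ is polynomial only for $k=O(\log N)$.

### 4.3 Lower Bound

Write $\operatorname{err}_k(M)=\min_{X\in\mathcal R_k}\|M-X\|_1/\|M\|_1$. We use the randomized form of ETH: there is $c>0$ such that no bounded-error algorithm solves 3-SAT on $n$ variables in time $2^{cn}$.

**Theorem 5.** *Assume ETH, and fix $0<\varepsilon<1/2$ and $\delta>0$. Let $a_2=4/3$, and let $a_d=2$ for $d\ge3$. No algorithm with running time $\exp((\log N)^{a_d-\delta})$ distinguishes, given $k$ and a non-negative tensor $M$ of order $d$, between*

$$\operatorname{err}_k(M)\le\varepsilon\qquad\text{and}\qquad\operatorname{err}_{k'}(M)\ge1-\varepsilon,\quad\text{where } k'=\big\lfloor k\,e^{(\ln k)^{2/3}}\big\rfloor.$$

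**Relation to Theorem 4.** Theorem 4 distinguishes the two cases in time $\exp(O(\log^2N))$ once $k$ exceeds a constant. So the power 2 of the logarithm is optimal for every $d\ge3$. For matrices, the optimal power lies between $4/3$ and $2$.

## 5 Related Work

Arora, Ge, Kannan and Moitra [4] and Moitra [5] gave algorithms for exact NMF, the latter with running time $(2^kN)^{O(k^2)}$. Under ETH, time $N^{o(k)}$ is impossible [4]. Exact minimization of the least-squares error is NP-hard already for $k=2$ [6].

The closest earlier result is the approximation algorithm of [4]. If a factorization with relative error $\varepsilon$ exists, it finds one with relative error $O(\varepsilon^{1/2}k^{1/4})$ in time $2^{\operatorname{poly}(k\log(1/\varepsilon))}\operatorname{poly}(N)$. It keeps exactly $k$ components, which our algorithms do not. Bicriteria algorithms are known for tensors without sign constraints [7]. A square-root exponent also arises, by different methods, in the search for a rank-one matrix in a subspace [8].

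**Greedy methods.** Algorithm 1 is a restricted form of the fully corrective method in [1], and Algorithm 3 follows the greedy mixture updates of Li and Barron [9]. Bhaskara, Suresh and Zadimoghaddam [10] obtained $O(k/\varepsilon^3)$-sparse $\ell_1$ approximations over non-negative dictionaries that are listed explicitly. Braun, Pokutta and Zink [11] showed that oracles certifying sufficient progress can replace the LMO. The first inequality in (2) below is due to Fawzi and Parrilo [12].

**Sampling.** Guessing a small sample from an unknown optimum is a standard technique for dense optimization problems and games [13, 14, 15]. Length-squared sampling comes from [16], and was applied to rank-one tensor approximation in [17]. Our contribution is to show how few samples suffice when the oracle serves a non-negative factorization.

**Hardness.** The reduction uses birthday repetition [18], Manurangsi's biclique counting [19], and an argument of Nikiforov [20]. The masking gadget follows the "MPC in the head" approach of [21]. Broadbent and Grilo [22] used local simulation for a similar purpose, namely to write down an instance without knowing the witness.

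## 6 Illustrative Applications

Let $D(M\Vert X)=\sum_\iota\big(M_\iota\ln(M_\iota/X_\iota)-M_\iota+X_\iota\big)$ denote the KL divergence.

**Corollary 6.** *Let $M\ge0$. Each of the following can be computed with probability at least $0.9$. The minima range over $X^\star\in\mathcal R_k$.*

*(a) In the time of Theorem 4, a tensor $X\in\mathcal R_{O(k/\varepsilon^2)}$ with*
$$\|M-X\|_1\le\min\|M-X^\star\|_1+\varepsilon\|M\|_1.$$

*(b) If the entries of $M$ lie in $[0,1]$, in the same time, a tensor $X\in\mathcal R_{O(k/\varepsilon^2)}$ whose entrywise clipping satisfies*
$$\|M-\min(X,1)\|^2\le\min\|M-X^\star\|^2+\varepsilon N.$$

*(c) If $\|M\|_1=1$ and $L=\log(k/\varepsilon)$, in time $N\log N\cdot\exp(O(L^4/\varepsilon^2))$, a tensor $X\in\mathcal R_{O(kL^2/\varepsilon^2)}$ with*
$$D(M\Vert X)\le O(L)\min D(M\Vert X^\star)+\varepsilon.$$

In particular, the joint distribution of any latent class model with $k$ classes can be fitted to KL divergence $\varepsilon$ in quasi-polynomial time, with $\tilde O(k/\varepsilon^2)$ classes. No separability or identifiability is needed.

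## 7 Conclusion

Greedy conic optimization computes near-optimal non-negative factorizations of arbitrary inputs in time subexponential in the number of components. For Lipschitz losses it needs only quasi-polynomial time, which is unavoidable under ETH.

The guarantees are additive and use more than $k$ components, and the constants are too large for direct practical use. We do not know whether the exponent $\sqrt k$ is optimal for least squares, or whether Theorem 5 holds with $a_2=2$.

## References

[1] F. Locatello, M. Tschannen, G. Rätsch, M. Jaggi. Greedy algorithms for cone constrained optimization with convergence guarantees. NIPS, 2017.

[2] N. Gillis, F. Glineur. Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225.

[3] S. Vavasis. On the complexity of nonnegative matrix factorization. SIAM J. Optim., 2009.

[4] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC, 2012.

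[5] A. Moitra. A singly-exponential time algorithm for computing nonnegative rank. arXiv:1205.0044.

[6] A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874.

[7] Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. arXiv:1704.08246.

[8] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.

[9] J. Li, A. Barron. Mixture density estimation. NIPS, 1999.

[10] A. Bhaskara, A. T. Suresh, M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. AISTATS, 2015.

[11] G. Braun, S. Pokutta, D. Zink. Lazifying conditional gradient algorithms. ICML, 2017.

[12] H. Fawzi, P. Parrilo. Lower bounds on nonnegative rank via nonnegative nuclear norms. Math. Program., 2015.

[13] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.

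[14] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.

[15] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.

[16] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM, 2004.

[17] W. Fernandez de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.

[18] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[19] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC, 2017.

[20] V. Nikiforov. Graphs with many $r$-cliques have large complete $r$-partite subgraphs. Bull. London Math. Soc., 2008.

[21] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Zero-knowledge from secure multiparty computation. STOC, 2007.

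[22] A. Broadbent, A. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. FOCS, 2020.

[23] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

[24] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

## A Proof of Lemma 1

**A useful term that is cheap to sample.** Write $X^\star=\sum_{i\le k}\lambda_iZ_i$, where $\lambda_i>0$ and $Z_i=u_{i1}\otimes\dots\otimes u_{id}$ has non-negative unit factors. Let $\alpha_j(x)$ be the norm of the $x$-th mode-$j$ slice of $R$, so that $\|\alpha_j\|\le1$.

Since $\langle Z_i,Z_{i'}\rangle\ge0$, we have $\sum_i\lambda_i^2\le\|X^\star\|^2\le1$. Two applications of Cauchy–Schwarz give

$$\sum_i\lambda_i\le\sqrt k,\qquad\sum_i\lambda_i\prod_j\langle u_{ij},\alpha_j\rangle=\langle X^\star,\alpha_1\otimes\dots\otimes\alpha_d\rangle\le1. \tag{2}$$

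As $\sum_i\lambda_i\langle R,Z_i\rangle=g$, some term $Z=u_1\otimes\dots\otimes u_d$ satisfies

$$\sigma:=\langle R,Z\rangle\ge\frac g2\Big(\frac1{\sqrt k}+\prod_j\langle u_j,\alpha_j\rangle\Big).$$

Both summands are non-negative. Hence $\sigma\ge g/(2\sqrt k)$, and some mode, say the first, has $b:=\langle u_1,\alpha_1\rangle\le(2\sigma/g)^{1/d}$. Therefore

$$\frac{b^2}{\sigma^2}\le\Big(\frac2g\Big)^{2/d}\Big(\frac{2\sqrt k}{g}\Big)^{2-2/d}\le\frac{16\,k^{1-1/d}}{\varepsilon^2}. \tag{3}$$

Suppose the algorithm chooses $j_0=1$, which has probability $1/d$. Put $\zeta=\sigma/(8d)$. We replace $u_2,\dots,u_d$ by $\hat u_2,\dots,\hat u_d$ one at a time, and show that each replacement can lose at most $4\zeta$. The value then stays above $\sigma/2$.

**One replacement.** Fix $j\ge2$ and suppose the earlier replacements succeeded. Let $V$ be the tensor product of the current factors other than the $j$-th, so $\|V\|=1$. Let $F_y$ be the mode-$j$ fibers of $R$, and put $w=\sum_yV_yF_y$. The current value is $\langle u_j,w\rangle\ge\sigma/2$.

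The first factor of $V$ is still $u_1$. Applying Cauchy–Schwarz within each mode-1 slice gives

$$\sum_yV_y\|F_y\|\le\sum_xu_1(x)\alpha_1(x)=b.$$

The fibers with $\|F_y\|\le\zeta V_y$ contribute at most $\zeta$ to the left side. Let $Y$ index the other fibers, and put $S=\sum_{y\in Y}V_y\|F_y\|$. Then $\sigma/4\le\|w\|-\zeta\le S\le b$.

Suppose first that the $s$ fibers are drawn from the ideal distribution $\pi_y=V_y\|F_y\|/S$ on $Y$. Let $\hat w$ be $S/s$ times the sum of the normalized fibers. Then $\|\mathbb E\hat w-w\|\le\zeta$, and by (3) and the choice of $s$,

$$\mathbb E\|\hat w-\mathbb E\hat w\|^2\le b^2/s\le\zeta^2/2.$$

So $\|\hat w-w\|\le2\zeta$ with probability at least $1/2$. In that event $\langle u_j,\hat w\rangle>0$, and $\hat u_j=\hat w_+/\|\hat w_+\|$ maximizes $\langle\cdot,\hat w\rangle$ over non-negative unit vectors. Hence $\langle\hat u_j,w\rangle\ge\langle u_j,w\rangle-4\zeta$.

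**Change of measure.** For $y\in Y$,

$$\pi_y\le\frac{\|F_y\|^2}{\zeta S}\le\frac{32d}{\sigma^2}\cdot\frac{\|F_y\|^2}{\|R\|^2}.$$

The last fraction is the probability with which the algorithm draws $y$. So each replacement succeeds with conditional probability at least $\frac12(\sigma^2/(32d))^s$, where $\sigma\ge\varepsilon/(4\sqrt k)$. Step 3 of the algorithm chooses the best first factor, so the final value is at least $\sigma/2\ge g/(4\sqrt k)$. ∎

## B Proof of Theorem 3

Normalize $\|M\|=1$, and let $X^\star$ be optimal in $\mathcal R_k$. It is the projection of $M$ onto its own ray, so $\|X^\star\|\le1$. By (1), $\|R_t\|\le1$, and the gap $h_t=\|R_t\|^2-\|M-X^\star\|^2$ is non-increasing. By convexity and (1),

$$h_t\le2\langle R_t,X^\star-X_t\rangle=2\langle R_t,X^\star\rangle.$$

While $h_t>\varepsilon$, Lemma 1 therefore applies. With $\exp(O(s\log(k/\varepsilon)))$ trials, each such oracle call fails with probability at most $1/(10T)$. If no call fails, (1) gives

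$$h_{t+1}\le h_t-\frac{h_t^2}{64k}.$$

If $h_T>\varepsilon$, then $1/h_t$ grows by at least $1/(64k)$ in every step. This gives $h_T\le64k/T\le\varepsilon$, a contradiction. ∎

## C Proof of Lemma 2

Take a minimizer of $c$ over $\mathcal B$, and round its factors down to grid vectors $u_1,\dots,u_d$. Each factor changes by at most $\eta$ in $\ell_1$, so $c$ increases by at most $d\eta$.

Consider an ideal run that processes the modes in order. At mode $j$, let $V$ be the tensor product of $\hat u_1,\dots,\hat u_{j-1},u_{j+1},\dots,u_d$, so $\|V\|_1\le1$. Each ideal hint equals $(y,V_y)$ with probability $V_y$, and is void with the remaining probability.

The true cost of using $u$ as the $j$-th factor is $C(u)=\sum_xC_x(u(x))$, where $C_x(a)=\sum_yc_{(x,y)}(aV_y)$. The estimate $\hat C_x(a)$ is an average of $s$ independent variables in $[-a,a]$ with mean $C_x(a)$. By Hoeffding's inequality,

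$$\Pr\big[|\hat C_x(a)-C_x(a)|>\eta a\big]\le2e^{-s\eta^2/2}\le\frac{\eta}{4dKG}.$$

Call $x$ *bad* if this deviation occurs at one of its $G$ positive grid values. The expected $\mu_j$-measure of the bad indices is at most $\eta/(4dK)$. By Markov's inequality, $2K\mu_j(\mathrm{bad})\le\eta$ with probability at least $1-1/(2d)$. In that event, every grid vector satisfies

$$|\hat C(u)-C(u)|\le\eta\|u\|_1+2K\mu_j(\mathrm{bad})\le2\eta,$$

and so $C(\hat u_j)\le C(u_j)+5\eta$. With probability at least $1/2$ this holds at all modes, and the total loss is at most $6d\eta=\varepsilon$.

Finally, let $\mu(y)=\prod_{l\ne j}\mu_l(y_l)$. An ideal hint $(y,V_y)$ has probability $V_y\le K^{d-1}\mu(y)$. Because the factors of $V$ are grid vectors, the algorithm draws the same hint with probability at least $\mu(y)/(2G^{d-1})$. It draws a void hint with probability $1/2$. Thus each sequence of $ds$ hints is at most $(2(KG)^{d-1})^{ds}$ times as likely in the ideal run as in the real one. The output depends only on the hints, so the lemma follows. ∎

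## D Proof of Theorem 4

We show that Algorithm 3 has error $O(\varepsilon)$ when $\rho=1$. Let $X^\star$ attain the minimum in the theorem.

**Trimming the comparator.** For each $j$, set to zero every mode-$j$ slice $x$ on which $X^\star$ has mass greater than $\mu_j(x)/\varepsilon$. These slices have $\mu_j$-measure at most $\varepsilon$. Since $f_\iota\ge0$, the loss increases by at most $d\varepsilon f(0)\le d\varepsilon$.

Next delete the rank-one terms of mass less than $\varepsilon/k$, which costs at most $\varepsilon$. Call the result $X^\star$ again. It equals $\sum_{i\le k}\lambda_iZ_i$ with $\sum_i\lambda_i\le1$, where each $Z_i$ is a product of probability vectors $u_{ij}\le K\mu_j$.

Define a random atom $Z$ as follows. With probability $\pi_i=(\lambda_i+1/k)/2$, let $Z=\lambda_iZ_i/(2\pi_i)$. With the remaining probability, let $Z=0$. Then

$$Z\in\mathcal B,\qquad\mathbb E[2Z]=X^\star,\qquad0\le2Z\le2kX^\star\ \text{ entrywise}. \tag{4}$$

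**Smoothing.** Fix an entry, write $\phi=\tilde f_\iota$, and let primes denote right derivatives. The function $\phi$ is convex and 1-Lipschitz. Since $1-\theta^{-l}\le1/J$ for $l<J$,

$$|\phi(q)-f_\iota(q)|\le\frac{q+f_\iota(q)}J\le\frac{2q+f_\iota(0)}J. \tag{5}$$

By telescoping, $\phi'(\theta q)-\phi'(q)\le2/J$. As $\ln\theta\ge1/(2J^2)$, for $0<a\le b$ we obtain

$$\phi'(b)-\phi'(a)\le\frac2J\Big\lceil\log_\theta\frac ba\Big\rceil\le\frac2J+\frac{4J(b-a)}a. \tag{6}$$

**One step.** Let $q$, $q^\star$ and $z$ be corresponding entries of $X_t$, $X^\star$ and $2Z$. Put $a=(1-\gamma)q\ge q/2$ and $b=q+2\gamma kq^\star$. By (4), $a+\gamma z\le b$. Convexity gives $\phi(a+\gamma z)-\phi(q)\le\gamma z\phi'(b)-\gamma q\phi'(a)$, and hence

$$\mathbb E\,\phi(a+\gamma z)-\phi(q)\le\gamma\,\phi'(b)(q^\star-q)+\gamma\,q\,\big(\phi'(b)-\phi'(a)\big).$$

By convexity at $b$ and the Lipschitz property,

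$$\phi'(b)(q^\star-q)\le\phi(q^\star)-\phi(q)+2(b-q).$$

By (6), $q(\phi'(b)-\phi'(a))\le2q/J+8J(b-a)$, and this also holds when $q=0$. Together these give

$$\mathbb E\,\phi(a+\gamma z)\le(1-\gamma)\phi(q)+\gamma\phi(q^\star)+\gamma\Big(\frac2J+20\gamma kJ\Big)(q+q^\star).$$

Sum over the entries, using $\|X_t\|_1\le2$ and $\|X^\star\|_1\le1$. The best atom is at least as good as the random one, and a successful oracle call loses at most $2\gamma\varepsilon$ against the best atom. So $h_t=\tilde f(X_t)-\tilde f(X^\star)-8\varepsilon$ satisfies

$$h_{t+1}\le(1-\gamma)h_t+60kJ\gamma^2.$$

**Conclusion.** We have $h_0\le1$ and $\gamma=2/(t+4)$, so induction gives $h_t\le240kJ/(t+4)$. Thus $h_T\le240\varepsilon$. By (5), $f(X_T)\le f(X^\star)+O(\varepsilon)$.

By Lemma 2, $\exp(O(\varepsilon^{-2}\log^2(k/\varepsilon)))$ trials per call make all $T$ calls succeed with probability at least $0.9$. ∎

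## E Proof of Corollary 6

**(a)** Take $f_\iota(q)=|M_\iota-q|$ and $\rho=2\|M\|_1$. An optimal $X^\star$ is at least as good as $0$, so $\|X^\star\|_1\le\rho$.

**(b)** Take $f_\iota(q)=\frac12(q-M_\iota)^2$ on $[0,1]$, continued along its tangent for $q>1$. Then

$$(\min(q,1)-M_\iota)^2\le2f_\iota(q)\le(q-M_\iota)^2.$$

The least-squares optimum has $\|X^\star\|_1\le\sqrt N\|M\|\le N$, so we may take $\rho=N$.

**(c)** Let $X^\star=\sum_iX_i$ be optimal, with value $D^\star$. We may assume that it has the same marginals $\mu_j$ as $M$. Indeed, replace each $X_i$ by the rank-one tensor with the marginals of the entrywise expression $MX_i/X^\star$. This is an expectation–maximization step, which does not increase the divergence.

Put $\mu=\mu_1\otimes\dots\otimes\mu_d$ and $\lambda_i=\|X_i\|_1$. Then $X_i\le\lambda_i^{1-d}\mu$, and the power mean inequality gives

$$\sum_\iota X^\star_\iota\big(X^\star_\iota/\mu_\iota\big)^{1/(d-1)}\le k\sum_i\lambda_i\lambda_i^{-1}\le k^2. \tag{7}$$

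Let $f_\iota(q)=D(M_\iota\Vert q)$ for $q\ge M_\iota/2$, continued along its tangent below $M_\iota/2$. This is a Lipschitz loss with $f\le D(M\Vert\cdot)$ and $f(0)=\ln2$. Apply Theorem 4 with $\rho=1$ and accuracy $\xi$, and add $\xi\mu$ to the output. The resulting $X$ satisfies $f(X)\le D^\star+2\xi$.

For $q<M_\iota/2$ we have $f_\iota(q)\ge M_\iota/6$. Hence, with $\Gamma=(e/\xi)(k^2/\xi)^{d-1}$, every $q>0$ satisfies

$$D(M_\iota\Vert q)\le6\ln\Gamma\cdot f_\iota(q)+M_\iota\ln_+\frac{M_\iota}{\Gamma q}.$$

Put $Y=(\xi/k^2)(X^\star/\mu)^{1/(d-1)}$. Since $X\ge\xi\mu$, we have entrywise

$$M\ln_+\frac M{\Gamma X}\le M\ln_+\frac M{eX^\star}+(d-1)M\ln_+Y.$$

The first term sums to at most $D^\star$. For the second, use Fenchel's inequality $M_\iota a\le D(M_\iota\Vert X^\star_\iota)+X^\star_\iota(e^a-1)$ with $a=\ln_+Y_\iota$. Together with (7), it shows that $M\ln_+Y$ sums to at most $D^\star+\xi$. Altogether,

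$$D(M\Vert X)\le(6\ln\Gamma+d)(D^\star+2\xi).$$

Choose $\xi$ to be a small constant times $\varepsilon/L$. ∎

## F Proof of Theorem 5

It suffices to treat $d\in\{2,3\}$, since modes of size one can be appended.

We use the following standard consequence of the sparsification lemma [23] and Dinur's PCP theorem [24]. Consider 3-CNF formulas $\varphi$ with $m$ clauses, three distinct variables per clause, and $O(1)$ occurrences per variable. Under ETH, for some constant $c_0>0$, time $2^{m^{1-o(1)}}$ is needed to distinguish two cases:

- **YES:** $\varphi$ is satisfiable.
- **NO:** every assignment violates at least $c_0m$ clauses.

### F.1 Hiding the assignment

Represent each variable of $\varphi$ as the XOR of five *shares*. The negation of a literal is then an XOR of five bits, each a share or its complement. Expanding the product of the three negated literals shows that a clause $C$ is satisfied exactly when

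$$\bigoplus_{\tau\in[5]^3}b_\tau=0,$$

where $b_\tau$ depends on one share of each variable of $C$.

For each clause and each unordered pair $\tau\ne\tau'$, introduce a *mask* bit $r_{\tau\tau'}$. Define the *outputs* $o_\tau=b_\tau\oplus\bigoplus_{\tau'\ne\tau}r_{\tau\tau'}$, and require $\bigoplus_\tau o_\tau=0$.

Compute these expressions with gates of fan-in two, add a variable for each gate, and express the gates and requirements as a 3-CNF formula $\psi$. It has size $\Theta(m)$ and $O(1)$ occurrences per variable. The masks cancel in $\bigoplus_\tau o_\tau$. So in the NO case every assignment violates $\Omega(m)$ clauses of $\psi$.

The *view* of a pair $(C,\tau)$ consists of its three shares, its masks $r_{\tau\tau'}$, and all outputs of $C$. The variables of any one clause of $\psi$ are determined by a single view.

Fix four views and an assignment that satisfies their clauses, and choose the shares and masks at random. Then *the joint law of the four views does not depend on the assignment*. Indeed, the views contain at most four shares of any variable, so their shares and masks are uniform. These determine the views' own outputs. Within each clause, the unseen masks form a connected graph on the remaining indices $\tau$. So the remaining outputs are uniform subject to $\bigoplus_\tau o_\tau=0$.

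We now define *sites* and *labels*. For $d=2$, the sites are the variables of $\psi$, labeled by their values. For $d=3$, the clauses of $\psi$ are also sites, each labeled by one of its literals. Let $n=\Theta(m)$ be the number of sites.

In the YES case, fix a satisfying assignment of $\varphi$. Random shares and masks produce a random labeling $z$, in which each clause is labeled by its first true literal.

Assign to each site a view that determines its label. Call two sites *adjacent* if the clauses of $\varphi$ underlying their views share a variable. This graph has bounded degree, and sets of sites with no edges between them have independent labels. For a set $Q$ of at most four sites, the law $P_Q$ of $z_Q$ can be computed in constant time, using any assignment that satisfies the at most four clauses involved. Such an assignment always exists, so this defines $P_Q$ in the NO case too.

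### F.2 The tensor

Fix a small $\kappa\in(0,1/10)$, and put

$$\Lambda=m^{1/2+\kappa},\qquad\Delta=m^{1/2+\kappa/2},\qquad p=\begin{cases}\sqrt{\Lambda/m},&d=2,\\ \Lambda/m,&d=3.\end{cases}$$

We may round $p$ to a power of two. A partial labeling $x$ of $|x|$ sites has weight $\omega(x)=p^{|x|}(1-p)^{n-|x|}$. Let $W=\omega^{\otimes d}$.

Two partial labelings are *compatible* if they agree on common sites and:

- for $d=2$, their union falsifies no clause of $\psi$;
- for $d=3$, neither labels a clause by a literal that the other makes false.

A tuple is compatible if its members are pairwise compatible.

In the YES case, let $U_z(x)=\omega(x)\mathbf 1[x\subseteq z]$. This is the law of the partial labeling obtained by revealing each site of $z$ with probability $p$. Consider the probability tensor

$$M^\circ=\mathbb E_z\,U_z^{\otimes d}.$$

For a compatible tuple $\mathbf x=(x_1,\dots,x_d)$, split the labeled sites into connected components. Let $H(\mathbf x)$ be the sum of $\ln(1/P_Q(\mathbf x_Q))$ over the components $Q$ of size at most four. Call $\mathbf x$ *simple* if it has no larger component and every $|x_j|\le2pn$. For simple $\mathbf x$, independence gives

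$$M^\circ(\mathbf x)=W(\mathbf x)e^{-H(\mathbf x)}.$$

A tuple drawn from $M^\circ$ is compatible. It is simple with probability $1-o(1)$, because $mp^5=o(1)$ and $pn\to\infty$. Moreover, $H$ is a sum of $O(m)$ bounded terms, one for each connected set of at most four sites, and each term is independent of all but $O(1)$ others. So its variance is $O(m)$. Its mean $\bar H=O(pm)$ is given by a formula in the $P_Q$, which we use in both cases.

The reduction indexes each mode by the partial labelings with $|x|\le2pn$, and outputs

$$M(\mathbf x)=W(\mathbf x)e^{-H(\mathbf x)}\,\mathbf 1\big[\mathbf x\text{ is compatible and simple, and }|H(\mathbf x)-\bar H|\le\Delta\big],\qquad k=\lceil e^{\bar H+2\Delta}\rceil.$$

If $\|M\|_1<1/2$, it answers NO directly. We have $\log N=O(pm\log m)$, and $M$ is computable in time $\operatorname{poly}(N)$.

### F.3 The YES case

By Chebyshev's inequality, $M^\circ$ has mass $o(1)$ outside the support of $M$. The two tensors agree on that support, so $\|M\|_1=1-o(1)$.

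Let $X\in\mathcal R_k$ be the average of $k$ independent copies of $U_z^{\otimes d}$. On the support of $M$,

$$\mathbb E|X-M|\le W\sqrt{e^{-H}/k}=M\sqrt{e^H/k}\le Me^{-\Delta/2}.$$

Elsewhere $\mathbb EX=M^\circ$. Hence $\operatorname{err}_k(M)=o(1)$.

### F.4 The NO case

**Lemma 7.** *In the NO case, there is a constant $c>0$ with the following property. If compatible tuples carry at least half of the $W$-weight of a box $B=A_1\times\dots\times A_d$, then $W(B)\le e^{-c\Lambda}$.*

*Proof.* Let $t=\lceil\sqrt m\rceil$. A *complete family* consists of $d$ lists of $t$ partial labelings, such that members of different lists are compatible. Its weight is the product of the weights of its $dt$ members. We bound the total weight $\Sigma$ of complete families in two ways.

*Lower bound.* Draw the $j$-th list from $A_j$, independently and proportionally to $\omega$. We claim that the family is complete with probability $e^{-O(t^2)}$. For $d=2$, two applications of Jensen's inequality give at least $2^{-t^2}$.

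For $d=3$, call $(x_1,x_2)$ *good* if a random $x_3$ extends it to a compatible triple with probability at least $1/4$. A random pair is good with probability at least $1/4$. Draw $8t$ elements from each of $A_1$ and $A_2$. By the same Jensen bound, all cross pairs are good with probability at least $4^{-64t^2}$.

In that event, pair up the draws with equal indices. A random $x_3$ extends at least $2t$ of these $8t$ pairs on average, so it extends at least $t$ of them with probability at least $1/8$. Hence some fixed set of $t$ pairs is extended with probability at least $2^{-8t-3}$. Now draw $t$ elements of $A_3$, and use symmetry among the at most $2^{8t}$ index sets. This proves the claim. Therefore

$$\Sigma\ge W(B)^t\,e^{-O(m)}.$$

*Upper bound.* Let $S_j(v)$ be the set of labels that the $j$-th list uses at site $v$. There are $e^{O(m)}$ possible patterns $(S_j(v))$. Fix one that arises from a complete family. The $d$-tuples whose $j$-th member uses only labels from $S_j$ have total weight at most

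$$\prod_v\prod_{j=1}^d\big(1+p(|S_j(v)|-1)\big). \tag{8}$$

If some $|S_j(v)|\ge2$, the other sets at $v$ are empty. Call $v$ *unanimous* if all $S_j(v)$ are the same singleton. Every assignment violates $\Omega(m)$ clauses of $\psi$, and occurrences are bounded. So one of two alternatives holds:

1. $\Omega(m)$ variables are not unanimous.
2. The unanimous values falsify $\Omega(m)$ clauses with disjoint sets of variables.

Let $d=2$. A unanimous site contributes a factor $1$ to (8), and every other site contributes at most $1-p^2$. In the second alternative, fix one variable of each falsified clause. The second list labels that variable, so no member of the first list can label all the other variables of the clause. There are at most two of them, so this restriction multiplies the admissible weight by at most $1-p^2$ per clause. In both alternatives, the admissible weight is $e^{-\Omega(p^2m)}=e^{-\Omega(\Lambda)}$.

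Let $d=3$. Every site has at most three labels, so $\sum_j(|S_j(v)|-1)\le0$. This sum is at most $-1$ at a variable that is not unanimous. It equals $-3$ at a falsified clause, which no list can label. In both alternatives, (8) is at most $e^{-\Omega(pm)}=e^{-\Omega(\Lambda)}$.

A family consists of $t$ admissible tuples, so $\Sigma\le e^{O(m)-\Omega(\Lambda)t}$. Comparing the two bounds and taking $t$-th roots gives $W(B)\le e^{O(\sqrt m)-\Omega(\Lambda)}$. ∎

Put $\beta=e^{-c\Lambda}$, and let $X\in\mathcal R_{k'}$. Write each rank-one term as the entrywise product of $W$ with some $v_1\otimes\dots\otimes v_d\ge0$. The term then equals

$$\int_{[0,\infty)^d}W\cdot\mathbf 1_{B(a)}\,da,\qquad B(a)=\prod_j\{v_j>a_j\}.$$

Let $X'\le X$ collect, over all terms, the contributions of boxes with $W(B(a))>\beta$. By Lemma 7, $X'$ has at least as much mass on incompatible tuples as on compatible ones. Let $E$ be the union of all remaining boxes. Then $X=X'$ outside $E$.

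To bound $W(E)$, group the non-empty level sets of each $v_j$ by the integer part of $\log_2$ of their $\omega$-weight. There are $O(m\log m)$ groups per mode. Since level sets are nested, the remaining boxes of one term that fall in the same groups lie in a single box of weight at most $2^d\beta$. So $W(E)\le k'\beta\,m^{O(1)}$.

We have $M\le We^{-\bar H+\Delta}$ and $\ln k=O(m^{3/4+\kappa/2})$. Hence the mass of $M$ on $E$ is at most

$$m^{O(1)}\exp\big(3\Delta+(\ln k)^{2/3}-c\Lambda\big)=o(1).$$

Since $M$ vanishes on incompatible tuples,

$$\|M-X\|_1\ge\sum_{\mathbf x\notin E\text{ compatible}}(M-X')(\mathbf x)+\sum_{\mathbf x\text{ incompatible}}X'(\mathbf x)\ge\|M\|_1-o(1).$$

As $\|M\|_1\ge1/2$, this gives $\operatorname{err}_{k'}(M)\ge1-o(1)$.

### F.5 Running time

We have $\log N\le m^{3/4+\kappa/2+o(1)}$ for $d=2$, and $\log N\le m^{1/2+\kappa+o(1)}$ for $d=3$. Choose $\kappa$ small in terms of $\delta$. An algorithm with running time $\exp((\log N)^{a_d-\delta})$ would then distinguish the YES and NO cases in time $\exp(m^{1-\Omega(1)})$, contradicting ETH. ∎
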